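# Closing the Duality Gap in Single-Machine Scheduling

Claude

*Autonomous unpublished manuscript*

We consider the minimization of total weighted completion time on one machine subject to precedence constraints, and the Lagrangian bound obtained by dualizing these constraints. We show that an instance with $n$ jobs, integral data and duality gap $g$ can be solved exactly in time $n^{O(\sqrt g)}$ times a polynomial in the input length. The precedence graph and the size of the numbers are arbitrary. Earlier results give the factor $2^{O(g)}$, on which ours improves when $g$ grows faster than $\log^2 n$. The proof continues the dual decomposition inside its blocks, guided by rational approximations of their weight-to-time ratios. We also show that the problem is strongly NP-hard on arbitrarily oriented trees, and polynomially solvable if the subtrees of the precedence graph have a bounded number of leaves.

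*Mathematics Subject Classification:* 90B35, 68Q25.
*Keywords & Phrases:* single-machine scheduling, Lagrangian dual, duality gap, dual decomposition, dynamic programming, Diophantine approximation.

## 1. Introduction

Enumerative methods for scheduling rest on the expectation that a strong lower bound leaves little to enumerate. A standard test case is $1|prec|\sum w_jC_j$, the minimization of total weighted completion time subject to precedence constraints, which is NP-hard (Lawler, 1978; Lenstra and Rinnooy Kan, 1978). Van de Velde (1990, 1995) dualized the precedence constraints in a formulation with completion times as variables. His multipliers partition the jobs into blocks, to which he applied the dynamic program of Schrage and Baker (1978) whenever they were small enough. He observed gaps of a few percent, asked when this dual decomposition is also a primal one, and proposed the same approach for deadlines and weighted tardiness.

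Later work follows two lines. The first concerns decomposition. For suitable optimal multipliers, the blocks are those of Sidney (1975), so that they do decompose the primal problem; see Margot, Queyranne and Wang (2003). However, an instance may consist of a single block, however small its gap. A block must then be solved as a general instance; see Cygan et al. (2014) for running times in terms of $n$.

The second line concerns the linear ordering formulation used by Potts (1985). Correa and Schulz (2005) and Ambühl and Mastrolilli (2009) showed that the problem is a weighted vertex cover problem. Its linear programming bound is that of Potts' formulation, which is at least the Lagrangian bound. Algorithms for vertex cover above the linear programming bound (Lokshtanov et al., 2014) therefore solve an instance with integral data and duality gap $g$ in time $2^{O(g)}$ times a polynomial. We know of no better bound in terms of $g$. Gutin et al. (2007) gave a bound of the same form for linear arrangement above a trivial lower bound.

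We show that the exponent can be made proportional to $\sqrt g$, up to a factor $\log n$ (Theorem 1). The dual decomposition can be continued inside the blocks, down to single jobs, in such a way that every set that arises is specified by $O(1+\sqrt g)$ jobs and arcs. The main difficulty is that the multipliers may be exponentially small, so that a small gap does not limit the number of dualized constraints with positive slack. We overcome it by replacing the ratio of a block by a fraction whose denominator depends on the length of the time interval under consideration.

Two ideas are borrowed. Separating cheap from expensive elements at a square root threshold is the basis of the algorithms for graph completion problems of Fomin and Villanger (2013) and Bliznets et al. (2018). Cutting a sequence where a set function is smallest goes back to Sidney (1975); Tamaki (2011) uses a related device for directed pathwidth.

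Section 2 treats the dual problem and states Theorem 1. Section 3 constructs the short descriptions, and Section 4 gives the algorithm. Section 5 deals with special precedence graphs and with limitations. There we prove strong NP-hardness for oriented trees (Theorem 2), and show that Theorem 1 has no counterpart for deadlines or weighted tardiness unless P = NP. Section 6 lists open questions.

## 2. Single-machine scheduling

There are $n$ jobs, with integral processing times $p_j\ge1$ and integral weights $w_j\ge0$. An arc $j\to k$ of an acyclic graph $G$ requires $j$ to precede $k$. Since idle time is of no use, we consider *sequences*, processed without interruption from time zero. The *cost* of a sequence is $\sum w_jC_j$.

We write $p(S)$ and $w(S)$ for sums over a job set $S$, and call $w(S)/p(S)$ the *ratio* of $S$. A subset $I$ of $X$ is *initial* in $X$ if it contains all predecessors in $X$ of its members, immediate or not. *Final* subsets are defined likewise. We call $X$ *prime* if each of its nonempty proper initial subsets has a smaller ratio than $X$.

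An *interval* of a sequence is a set of consecutive jobs. An optimal sequence orders each of its intervals optimally. The following is a form of Sidney's theorem.

**Proposition 1.** *Let $X$ be an interval of an optimal sequence, let $\rho$ be real, and let $f(S)=\rho\,p(S)-w(S)$.*

*(i) Among the initial subsets of $X$ that minimize $f$, the smallest and the largest are prefixes of $X$.*

*(ii) If $f(X)=0$ and $f$ is positive on all nonempty proper prefixes of $X$, then $X$ is prime.*

**Proof.** Since $f$ is additive, its minimizers are closed under union and intersection. Let $B_j$ be the set of jobs of $X$ sequenced before $j$. The cost of a sequence of $X$ differs from $\sum_j p_jf(B_j)$ by a constant.

Let $I$ be a minimizer, and move $I$ to the front of $X$, keeping the order within $I$ and within $X\setminus I$. This is feasible. It replaces $B_j$ by $B_j\cap I$ if $j\in I$, and by $B_j\cup I$ otherwise. As
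$$f(B_j\cap I)+f(B_j\cup I)=f(B_j)+f(I),$$
no term increases. By optimality, no term decreases either. Hence $B_j\cup I$ is a minimizer for each $j\in I$, and $B_j\cap I$ is a minimizer for each $j\notin I$. If $I$ is the largest minimizer, then $B_j\subseteq I$ for $j\in I$. If it is the smallest, then $I\subseteq B_j$ for $j\notin I$. This proves (i).

In (ii), the minimum is zero by (i). Suppose that a nonempty proper initial subset $I$ attains it, and let $u$ be the first job of $X$. If $u\in I$, then (i), applied to $X\setminus\{u\}$, gives a nonempty proper prefix of $X$ with value zero. If $u\notin I$, let $j$ be the first job of $I$. Then $f(B_j)=f(B_j\cup I)-f(I)=0$. Both cases contradict the hypothesis. □

*Sidney's algorithm* repeatedly removes an inclusion-minimal nonempty initial subset of maximum ratio. It runs in polynomial time (Lawler, 1978) and produces prime sets. Concatenating optimal sequences for these sets gives an optimal sequence (Sidney, 1975).

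We now attach a multiplier $\lambda_{jk}\ge0$ to the constraint $C_k\ge C_j+p_k$ of each arc. Put
$$\mu_j=w_j+\sum_{j\to k}\lambda_{jk}-\sum_{i\to j}\lambda_{ij},\qquad L(\lambda)=\min\Big(\sum_j\mu_jC_j+\sum_{j\to k}\lambda_{jk}p_k\Big),$$
where the minimum is over all sequences, feasible or not. It is attained precisely by the sequences with non-increasing $\mu_j/p_j$ (Smith, 1956). The dual problem (D) is to maximize $L(\lambda)$. We denote its value by $L^*$. The *duality gap* $g$ is the optimal cost minus $L^*$.

**Proposition 2.** *One can find in polynomial time an optimal solution of* (D) *such that*

*(i) $\mu_j/p_j\ge\mu_k/p_k$ for each arc $j\to k$, with equality if $\lambda_{jk}>0$;*

*(ii) the arcs with positive multipliers form a forest $T$ when directions are ignored.*

**Proof.** Problem (D) is a linear program for which Smith's rule solves the separation problem (Van de Velde, 1990). The ellipsoid method thus finds an optimal solution with the least sum of multipliers.

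If $\mu_j/p_j<\mu_k/p_k$ for an arc $j\to k$, then all minimizing sequences have $C_j+p_k-C_k>0$, and a small increase of $\lambda_{jk}$ raises $L$. If $\mu_j/p_j>\mu_k/p_k$ and $\lambda_{jk}>0$, then they all have $C_j+p_k-C_k\le0$, and a small decrease does not lower $L$. This proves (i).

Next keep $\mu$ fixed, and maximize $\sum\lambda_{jk}p_k$ over the arcs whose ends have equal values $\mu_j/p_j$. This is a transshipment problem, and a basic optimal solution satisfies (ii). □

We fix these multipliers. The *blocks* are the classes of jobs with equal $\mu_j/p_j$. No arc of $T$ joins two blocks, so the common value in a block is its ratio. In particular $\mu\ge0$, so that allowing idle time in the relaxation, as Van de Velde does, gives the same $L^*$.

In a feasible sequence, an arc $j\to k$ *passes over* job $x$ if $x$ lies strictly between $j$ and $k$. Let $o(x)$ be the sum of the multipliers of these arcs. We call $\sum_xp_xo(x)$ the *excess* of the sequence.

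**Proposition 3.** *Every optimal sequence processes the blocks in order of decreasing ratio. Every feasible sequence that does so has cost $L^*$ plus its excess.*

**Proof.** Let $\rho$ lie strictly between the ratios of two consecutive blocks. For an initial set $S$, the value $\rho p(S)-w(S)$ equals $\sum_{j\in S}(\rho p_j-\mu_j)$ plus the sum of the multipliers leaving $S$. Its only minimizer is the union of the blocks with ratio above $\rho$. This union is a prefix by Proposition 1.

A sequence that respects the blocks attains the minimum in $L(\lambda)$. Its cost is therefore $L^*+\sum\lambda_{jk}(C_k-p_k-C_j)$, and the last sum is the excess. □

Thus $g$ is the sum of the least excesses of the blocks. We can now state the main result.

**Theorem 1.** *An instance of $1|prec|\sum w_jC_j$ with integral data and duality gap $g$ can be solved in time*
$$(2+n/m)^{O(m)},\qquad m=1+\sqrt g,$$
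*times a polynomial in the input length. The algorithm need not know $g$, and $g$ may be replaced by the largest contribution of a single block.*

For instance, a gap $O(n)$ gives time $2^{O(\sqrt n\log n)}$. If the data are bounded by a constant and the gap is at most a fraction $\varepsilon\le\frac12$ of the optimum, then the exponential factor is $2^{O(n\sqrt\varepsilon\log(1/\varepsilon))}$.

## 3. Short descriptions of intervals

In this section and the next we consider one block, with $n$ jobs, ratio $c$ and least excess $g$. Define
$$h(S)=c\,p(S)-w(S).$$
Since $\mu_j=cp_j$, the value $h(S)$ is the sum of the multipliers leaving $S$ minus the sum of those entering $S$.

Let $m$ be a positive integer. An *upper set* is specified by a threshold $\theta>0$, a job $s$, a set $\Delta$ of at most $16m$ arcs of $T$, and a set $R$ of at most $80m$ jobs. It is the smallest set $U\supseteq R\cup\{s\}$ that obeys two rules:

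- if $j\in U$ and $j\to k$, then $k\in U$;
- if $k\in U\setminus\{s\}$, and $j\to k$ is an arc outside $\Delta$ with $\lambda_{jk}\ge\theta$, then $j\in U$.

*Lower sets* are defined in the same way with all arcs reversed. The whole block also counts as an upper and as a lower set.

**Definition.** A *candidate* is a set of at most $m+1$ jobs, or a set obtained by deleting at most two jobs from the intersection of an upper and a lower set.

As $T$ has fewer than $n$ arcs, at most $n$ thresholds need be distinguished. The candidates can therefore be listed in time $(2+n/m)^{O(m)}$ times a polynomial.

For the analysis, assume that $m^2\ge g$. Fix an optimal sequence of the block, and number the jobs $1,\dots,n$ in its order. We use $[u,v]$, $(u,v]$, $[u,v)$ and $(u,v)$ for its intervals, and $o(x)$ refers to this sequence. Then
$$\sum_xp_xo(x)\le m^2.\tag{1}$$

Call $[u,v]$ *short* if the jobs in $(u,v)$ have total processing time less than $m$. A short interval has at most $m+1$ jobs.

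Suppose that $[u,v]$ is not short, and let $P\ge m$ be the total processing time of $(u,v)$. The *scale* of $[u,v]$ is the least positive integer $\alpha$ for which there is an integer $\gamma$ with $|\gamma-\alpha c|\le m/P$. By Dirichlet's approximation theorem, $\alpha\le P/m$. Put $\beta=\gamma-\alpha c$ and
$$\varphi(S)=\gamma\,p(S)-\alpha\,w(S)=\alpha h(S)+\beta p(S).$$
We shall use four facts.

- The function $\varphi$ is integral, and Proposition 1 applies to it.
- We have $|\beta p(S)|\le m$ for $S\subseteq(u,v)$.
- By minimality, $\alpha$ and $\gamma$ are coprime. Hence a nonempty set $S$ with $\varphi(S)=0$ has $p(S)\ge\alpha$.
- A subinterval of $[u,v]$ that is not short has scale at most $\alpha$.

Call a job $x$ *cheap* if $\alpha\,o(x)\le m$. The next proposition says that an upper set captures an interval, except for a part of a special kind.

**Proposition 4.** *Let $[u,v]$ have scale $\alpha$. Let $u\le s<t\le v$, with $\alpha o(s)\le4m$ and $\alpha o(t)\le4m$. Then there is an upper set $U\subseteq[s,n]$ such that $I=[s,t]\setminus U$ has the following properties:*

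*(i) $I$ is initial in $[s,t]$ and is contained in $(s,t)$;*

*(ii) $\varphi(I)=0$;*

*(iii) if $I$ is nonempty, then it contains a cheap job.*

*Likewise, there is a lower set $D\subseteq[1,t]$ such that $[s,t]\setminus D$ has these properties, with "final" in place of "initial".*

**Proof.** Call an arc of $T$ *heavy* if $\alpha\lambda_{jk}\ge\frac14$, and *light* otherwise. The *atoms* are the connected components formed by the heavy arcs within $[s,t]$. Together with the light arcs between them, the atoms form a forest. We mark the atoms containing $s$ and $t$. An atom $K$ is *neutral* if $\varphi(K)=0$. We first show that nearly all atoms are neutral.

Give each light arc the flow $\alpha\lambda_{jk}<\frac14$, and let $y(K)$ be the net outflow of $K$ in the forest of atoms. Give each unmarked atom a charge $q(K)$, equal to $|\beta|p(K)$ plus $\alpha$ times the sum of the multipliers of the arcs between $K$ and jobs outside $[s,t]$. Then
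$$|\varphi(K)-y(K)|\le q(K).\tag{2}$$
Each of these outside arcs passes over $s$ or $t$. The total charge is therefore at most $m+4m+4m=9m$.

Suppose that an unmarked atom $K$ has degree at most one and $q(K)<\frac14$. By (2) and integrality, $K$ is neutral. By (2) again, the flow on its arc, if it has one, is at most $q(K)$. Delete $K$, and add its charge to that of its neighbour if there is an unmarked one. This preserves (2) and does not increase the total charge. Repeat this as long as possible.

In the remaining forest, at most $36m+2$ atoms are marked or have charge at least $\frac14$. They include all atoms of degree at most one. Hence at most $36m+2$ atoms have degree three or more. Any other atom has degree two and charge below $\frac14$, so (2) gives $|\varphi(K)|<\frac34$, and it is neutral. Altogether, at most $72m+4$ atoms are marked or not neutral.

A neutral atom has processing time at least $\alpha$. If it contains no cheap job, then it contributes more than $m$ to the left side of (1). There are at most $m$ such atoms.

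Let $R$ contain one job from each atom that is marked, is not neutral, or has no cheap job. Then $|R|\le73m+4\le80m$. Let $\Delta$ consist of the heavy arcs that pass over $s$, of which there are at most $16m$. Let $U$ be the upper set specified by $\theta=1/(4\alpha)$, $s$, $\Delta$ and $R$.

The set $[s,n]$ obeys both rules, so $U\subseteq[s,n]$. If $U$ contains one job of an atom, then it contains the entire atom. Hence $I$ is a union of unmarked neutral atoms, each of which contains a cheap job. It is initial because $U$ is closed under successors.

The lower set is specified by the same $\theta$ and $R$, the job $t$, and the heavy arcs that pass over $t$. The argument is the same. □

## 4. Primal decomposition

The algorithm is a dynamic program over the candidates. It does not compute scales; these serve only to prove that the candidates suffice.

**Block Decomposition Algorithm**

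*Step 0.* Compute the multipliers of Proposition 2. Apply the following steps to each block, starting with $m=1$.

*Step 1.* List the candidates. Store the trivial sequence for each candidate with at most one job.

*Step 2.* Consider the other candidates $X$ in order of increasing cardinality. For each pair of disjoint candidates $Y,Z\subseteq X$, possibly empty, split $X\setminus(Y\cup Z)$ by Sidney's algorithm into sets $N_1,\dots,N_r$. If sequences have been stored for $Y,N_1,\dots,N_r,Z$, then concatenate them in this order. Store the cheapest feasible concatenation for $X$, if there is one.

*Step 3.* If a sequence with excess at most $m^2$ has been stored for the block, then output it. Otherwise, increase $m$ by one and go to Step 1.

We call a set *solved* if an optimal sequence is stored for it. By induction, every set of at most $m+1$ jobs is solved: take for $Y$ the first job of an optimal sequence and for $Z$ the rest.

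We return to the assumptions and the numbering of Section 3.

**Definition.** An interval $[u,v]$ is *regular* if it is short, or if it has scale $\alpha$ and

(a) $\alpha o(u)\le4m$ and $\alpha o(v)\le4m$;

(b) there is an upper set $U$ with $[u,v]\subseteq U\subseteq[u,n]$;

(c) there is a lower set $D$ with $[u,v]\subseteq D\subseteq[1,v]$.

The *versions* of $[u,v]$ are the sets $[u,v]$, $(u,v]$, $[u,v)$ and $(u,v)$. Under (b) and (c) we have $[u,v]=U\cap D$. All versions of a regular interval are therefore candidates.

**Proposition 5.** *If $m^2\ge g$, then all versions of every regular interval are solved.*

**Proof.** We use induction on the number of jobs. The claim holds for short intervals. Let $[u,v]$ be regular and not short, with $P$, $\alpha$, $\beta$ and $\varphi$ as in Section 3. We distinguish two cases, according to whether the block has an initial subset $S$ with
$$[1,u]\subseteq S\subseteq[1,v)\qquad\text{and}\qquad\alpha h(S)\le3m.\tag{3}$$

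*Case 1: such a set $S$ exists.* Let $z_1<\dots<z_r$ be the indices $z$ with $u\le z<v$ that minimize $\varphi([1,z])$. Proposition 1, applied to $(u,v)$, gives $\varphi([1,z_i])\le\varphi(S)$. The processing times of these two sets differ by at most $P$, so
$$\alpha h([1,z_i])\le\alpha h(S)+|\beta|P\le4m.$$
Every arc that passes over $z_i$ or $z_i+1$ leaves $[1,z_i]$. Hence $\alpha o(z_i)\le4m$ and $\alpha o(z_i+1)\le4m$.

Cut $[u,v]$ after each $z_i$, which gives $r+1\ge2$ pieces. We show that each piece $[s,t]$ is regular, and may assume that it is not short. Condition (a) holds because its scale is at most $\alpha$.

If $s=u$, then (b) is inherited from $[u,v]$. Otherwise $s=z_i+1$ for some $i$, and $\varphi$ is positive on all nonempty prefixes of $[s,t)$. By Proposition 1(i), it is positive on all nonempty initial subsets of $[s,t)$. The set $I$ of Proposition 4 is therefore empty, which gives (b).

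If $t=v$, then (c) is inherited. Otherwise $t=z_i$ for some $i$, and $(s,t]$ is the only one of its prefixes that minimizes $\varphi$. By Proposition 1(i), $\varphi$ is negative on all nonempty final subsets of $(s,t]$. Proposition 4 now gives (c).

By induction, all versions of all pieces are solved. It remains to check that Step 2 can assemble them. Each of the $r-1$ middle pieces has $\varphi=0$, and is prime by Proposition 1(ii). Consider an initial subset of any union of middle pieces. It meets each piece in an initial subset of that piece. Its value $\varphi$ is thus nonnegative, and is zero only if it is itself a union of pieces. In that case its earliest piece is initial as well. It follows that Sidney's algorithm, applied to the union of the middle pieces, returns exactly these pieces in some feasible order. They have equal ratios, so the order does not affect the cost.

Any version $X$ of $[u,v]$ consists of a version $Y$ of the first piece, the middle pieces, and a version $Z$ of the last piece. If $X$ equals one of these parts, then it is solved. Otherwise, Step 2 considers their concatenation, which is optimal for $X$.

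*Case 2: no set satisfies (3).* By (1), some $x\in(u,v)$ has $o(x)\le m^2/P$. As $\alpha\le P/m$, this job is cheap. We show that $[u,x]$ and $[x,v]$ are regular. Condition (a) holds for each of them unless it is short. The first inherits (b), and the second inherits (c).

Apply Proposition 4 to $[x,v]$, and suppose that $I\ne\emptyset$. Since $I$ is initial in $[x,v]$ and does not contain $x$, every arc entering $I$ passes over $x$. The multipliers of these arcs add up to at most $m/\alpha$. From $\varphi(I)=0$ we get $|h(I)|\le m/\alpha$. Hence the multipliers leaving $I$ add up to at most $2m/\alpha$.

Let $y\in I$ be cheap, and put $S=[1,y)\cup I$. This set is initial in the block. An arc that leaves $S$ either leaves $I$ or passes over $y$. So $\alpha h(S)\le3m$, and $S$ satisfies (3), which is a contradiction. Thus $I=\emptyset$, and $[x,v]$ satisfies (b).

For $[u,x]$, let $F$ be the final subset given by Proposition 4, and suppose that it is nonempty. Every arc leaving $F$ passes over $x$, and $|h(F)|\le m/\alpha$. The multipliers entering $F$ therefore add up to at most $2m/\alpha$. Let $y\in F$ be cheap. The set $[1,y]\setminus F$ is initial in the block, and an arc that leaves it either enters $F$ or passes over $y$. Again (3) holds, a contradiction. Thus $[u,x]$ satisfies (c).

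Any version of $[u,v]$ consists of a version of $[u,x]$ without $x$, the job $x$, and a version of $[x,v]$ without $x$. These parts are solved by induction. Hence it is solved, as in Case 1. □

**Proof of Theorem 1.** Suppose that $m^2\ge g$. No arc passes over the first or the last job, so $[1,n]$ is regular. By Proposition 5, an optimal sequence is stored for the block, and the algorithm stops in Step 3.

Conversely, if the algorithm stops, then it has found a sequence with excess at most $m^2$. This implies $m^2\ge g$, so the sequence is optimal.

The last value of $m$ is therefore at most $1+\sqrt g$. Each round takes polynomial time for every triple of candidates, which gives the stated bound. By Proposition 3, the sequences for the blocks combine into an optimal sequence. □

## 5. Special cases and limitations

For job sets $Y$ and $Z$, put $\det(Y,Z)=p(Y)w(Z)-w(Y)p(Z)$. The cost of a sequence of a set $X$ is
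$$\tfrac12\Big(p(X)w(X)+\sum_{j\in X}p_jw_j\Big)+\tfrac12\sum_{i\text{ before }j}\det(i,j).\tag{4}$$

**Proposition 6.** *A prime interval $X$ of an optimal sequence, with at least two jobs, is the concatenation of two prime intervals.*

**Proof.** Let $f(S)=\rho p(S)-w(S)$, where $\rho$ is the ratio of $X$. Let $Y$ minimize $f$ among the nonempty proper prefixes of $X$, and put $Z=X\setminus Y$. Then $f(Y)>0$.

A nonempty proper prefix $Y'$ of $Y$ has $f(Y')\ge f(Y)$ and $p(Y')<p(Y)$, so its ratio is smaller than that of $Y$. A nonempty proper prefix $Z'$ of $Z$ has $f(Z')\ge0>f(Z)$, so its ratio is smaller than that of $Z$. Now apply Proposition 1(ii) to $Y$ and to $Z$. □

**Corollary 1.** *If no subtree of $G$, with directions ignored, has more than $k$ leaves, then the problem is solvable in time $n^{O(k)}$ times a polynomial in the input length.*

**Proof.** A prime interval induces a connected subgraph, for otherwise it would split into two nonempty initial subsets of smaller ratio. A connected set has at most $k$ outside neighbours, since they can be attached as leaves to a spanning tree of the set. It is determined by these neighbours and one of its jobs, so there are $n^{O(k)}$ connected sets. Apply Sidney's algorithm. By Proposition 6, each resulting set is solved by dynamic programming over its connected subsets, with splits into two parts. □

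If we omit the last sum in (4) for each set produced by Sidney's algorithm, then we obtain the lower bound behind the 2-approximation of Chekuri and Motwani (1999) and Margot et al. (2003). For this weaker bound, $n$ disappears from the exponential factor.

**Corollary 2.** *Let $\hat g$ be the optimal cost minus this bound. With integral data, the problem is solvable in time $(2+\hat g)^{O(\sqrt{\hat g})}$ times a polynomial in the input length.*

**Proof.** Let $X$ be one of the prime sets, and let $\hat g_X$ be its contribution to $\hat g$. Split an optimal sequence of $X$ recursively by Proposition 6. By (4), $2\hat g_X$ is the sum of $\det(Y,Z)$ over the $|X|-1$ splits. Each term is a positive integer, so $|X|\le2\hat g+1$.

As an instance by itself, $X$ has a single block. Substituting $\mu_j=cp_j$ gives
$$\hat g_X=\sum_{j\to k}\lambda_{jk}\big((C_k-p_k/2)-(C_j-p_j/2)\big)$$
for an optimal sequence. This is at least its excess. Now apply Theorem 1 to $X$. □

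Rooted trees are polynomially solvable (Horn, 1972), and by Corollary 1 so are arbitrarily oriented trees with a bounded number of leaves. To our knowledge, general oriented trees have not been classified before.

**Theorem 2.** *The problem $1|prec|\sum w_jC_j$ is strongly NP-hard, even if $G$ is an oriented tree without a directed path of two arcs.*

**Proof.** We reduce from numerical matching with target sums, which is strongly NP-complete (Garey and Johnson, 1979, problem SP17). Three lists $y,z,t$ of $q$ positive integers, each at most $K$, are given. The question is whether $y$ can be paired with $z$ so that the sums form the list $t$, up to order.

Introduce a *leg* $e$ for each of the $N=q^2$ index pairs $(i,j)$, and put $\eta_e=y_i$, $\zeta_e=z_j$ and $\xi_e=y_i+z_j$. There are two jobs $J_0$ and $J_*$, and two jobs $b_e$ and $a_e$ for each leg:

| | $J_0$ | $J_*$ | $b_e$ | $a_e$ |
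|---|---|---|---|---|
| $p$ | $1$ | $M$ | $Q$ | $Q+\xi_e$ |
| $w$ | $-M$ | $0$ | $-2Q-\eta_e+\delta_e/M$ | $Q+\eta_e$ |

The arcs are $J_0\to J_*$, $J_0\to a_e$ and $b_e\to a_e$. We choose first $Q$, then the half-integers $\delta_e$, and finally $M$, all polynomially bounded in $q$ and $K$. At the end, we multiply the weights by $2M$ and add a common multiple of the processing times. This makes the weights positive integers and preserves the comparison of sequences.

For large $M$, the terms $\delta_e/M$ add $\delta_e$ to the cost for each $b_e$ that follows $J_*$, up to a total error below one. We account for this separately, and omit these terms from the weights.

Up to a constant, the coefficient of $M$ in the cost is the weight after $J_*$ minus the processing time before $J_0$. Call a leg *early* if $b_e$ precedes $J_0$ and $a_e$ precedes $J_*$, and *late* if both its jobs follow $J_*$. An early or late leg contributes $-Q$ to the coefficient, and any other leg contributes at least zero. For large $M$, we may therefore assume that each leg is early or late.

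Let $E$ be the set of early legs, and let $k=|E|$. Put $B=\{b_e:e\in E\}$, $A=\{a_e:e\in E\}$ and $s_e=\{b_e,a_e\}$. The sequence consists of $B$, $J_0$, $A$, $J_*$ and the late legs. Given $E$, it is optimal to order each of $B$ and $A$ by Smith's rule. Each $s_e$ is prime, so by Sidney's theorem the late legs are kept intact and ordered by their ratios.

Apply (4) to the jobs of the legs. The pairs consisting of a job in $A\cup B$ and a late job contribute $\det(A\cup B,\bigcup_es_e)$, which is linear in the incidence vector $x$ of $E$. A pair of late legs occurs with the factor $(1-x_e)(1-x_f)$, which is $x_ex_f$ plus an affine term. Hence twice the least cost for $E$ is, up to a constant and an error $O(1)$,
$$\sum_{e\in E}(\ell_e-2\delta_e)+\det(B,A)-\sum_{\{e,f\}\subseteq E}\big(|\det(b_e,b_f)|+|\det(a_e,a_f)|+|\det(s_e,s_f)|\big).\tag{5}$$
Here the $\ell_e$ are computable, polynomially bounded integers that do not depend on $\delta$ or $M$. Direct calculation gives
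$$|\det(b_e,b_f)|=Q|\eta_e-\eta_f|,\qquad|\det(s_e,s_f)|=Q|\xi_e-\xi_f|,$$
$$|\det(a_e,a_f)|=Q|\zeta_e-\zeta_f|+O(K^2),$$
$$\det(B,A)=3k^2Q^2+2kQ\sum_{e\in E}(\eta_e+\xi_e)+O(N^2K^2).$$

Put $d_e=\sum_{i=1}^q(|\eta_e-y_i|+|\zeta_e-z_i|+|\xi_e-t_i|)$, and choose $\delta_e$ such that
$$\ell_e-2\delta_e=-6qQ^2-2qQ(\eta_e+\xi_e)+Qd_e.$$
Up to a known constant, (5) then becomes
$$3Q^2(k-q)^2+2Q(k-q)\sum_{e\in E}(\eta_e+\xi_e)+Q\Phi(E)+O(N^2K^2),\tag{6}$$
where
$$\Phi(E)=\sum_{e\in E}d_e-\sum_{\{e,f\}\subseteq E}\big(|\eta_e-\eta_f|+|\zeta_e-\zeta_f|+|\xi_e-\xi_f|\big)-\Phi_0$$
and $\Phi_0=\sum_{i<j}(|y_i-y_j|+|z_i-z_j|+|t_i-t_j|)$.

Consider two lists of $q$ integers, with $r_\tau$ and $r'_\tau$ entries at most $\tau$. The sum of the distances between the lists, minus the sums of the distances within each list, is
$$\sum_{\tau\in\mathbb Z}\big(r_\tau(q-r'_\tau)+r'_\tau(q-r_\tau)-r_\tau(q-r_\tau)-r'_\tau(q-r'_\tau)\big)=\sum_{\tau\in\mathbb Z}(r_\tau-r'_\tau)^2.$$
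So if $k=q$, then $\Phi(E)$ is a nonnegative integer. It vanishes exactly when the values $\eta_e,\zeta_e,\xi_e$ with $e\in E$ form the lists $y,z,t$, up to order. Such a set $E$ exists if and only if the matching problem has a solution.

For every $E$ we have $|\Phi(E)|=O(N^2K)$. If $Q$ is a sufficiently large multiple of $N^2K^2$, then (6) is below $Q/2$ precisely when $k=q$ and $\Phi(E)=0$. □

Reversing the arcs and exchanging the roles of $p$ and $w$ preserves the problem. Hence Theorem 2 also applies to the convex bipartite orders for which Woeginger (2003) gave an approximation algorithm.

Finally, we turn to the two extensions proposed by Van de Velde. For deadlines one dualizes $C_j\le d_j$, and for weighted tardiness $T_j\ge C_j-d_j$. The following observation adapts the usual reductions from 3-partition (cf. Lenstra, Rinnooy Kan and Brucker, 1977).

**Proposition 7.** *Unless* P = NP*, neither total weighted completion time with deadlines nor total weighted tardiness can be minimized in polynomial time on all instances with duality gap zero.*

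**Proof.** Let $3q$ numbers with sum $qb$ be given, each strictly between $b/4$ and $b/2$. Introduce one job for each number, with processing time and weight equal to that number. Add $q-1$ unit jobs with $d_i=i(b+1)$.

For deadlines, give the unit jobs weight zero, and give the other jobs no deadline. Take multiplier one for each unit job. For tardiness, give the unit jobs weight two, and give the other jobs due date zero. Take multiplier $p_j$ for every job.

In both cases, all sequences have the same value $L$ in the relaxation. A feasible sequence costs $L+\sum_i|C_i-d_i|$, where the sum is over the unit jobs. Thus the optimum is $L$ if and only if a 3-partition exists, and in that case the gap is zero. A polynomial algorithm for gap zero, run with a time limit, would decide 3-partition. □

## 6. Conclusions

For precedence constraints and integral data, the duality gap controls the amount of enumeration, and it does so through its square root. This depends on the constraints that are dualized: for deadlines and weighted tardiness, even a zero gap does not help.

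Theorem 1 is a worst-case result. The constant in its exponent is large, and we make no claim for the algorithm in practice. Two questions remain open. The first is whether the factor $n^{O(\sqrt g)}$ can be replaced by $g^{O(\sqrt g)}$, as Corollary 2 achieves for a weaker bound. The second is whether Theorem 1 extends to the gap of Potts' relaxation, whose multipliers do not form a single flow on the precedence graph.
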